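# The Sample Complexity of Constrained Learning with Non-Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Requirements such as robustness, fairness, and safety are often stated as rates, which makes them non-convex. They may also inspect a model at so many inputs that uniform convergence fails. Given either convexity or uniform convergence, a constraint does not change the order of the sample complexity. We determine what happens given neither, for losses that are minima of $k$ quasiconvex functions. We first show that every learnable convex class remains probably approximately correct constrained (PACC) learnable under all such Lipschitz requirements. We then find the minimax sample complexity up to constants. On a Hilbert ball, it is $\log(2k)/\epsilon^3$ without constraints and $\log(2k)/\epsilon^4$ with a single constraint. In $\mathbb R^d$, with no Lipschitz condition, it is $d\log(2k)/\epsilon^2$ and $d\log(2k/\epsilon)/\epsilon^2$ respectively. A trade-off ratio, related to the dual variable, interpolates tightly between these rates. As a consequence, we obtain the minimax sample complexity of chance-constrained convex programs.

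## 1 Introduction

Models that make consequential decisions must meet specifications as well as predict accurately. Chamon and Ribeiro [1] formalized this task as PACC learning and showed that, for VC classes, it needs as many samples as classical learning. The same holds for convex Lipschitz losses on a Hilbert ball, where $O(\epsilon^{-2})$ samples suffice with or without a constraint [2, 3].

Many specifications fit neither theory. A bound on *how often* a kernel classifier can be fooled is not convex, because it counts events. It need not enjoy uniform convergence either, because each event involves a whole set of perturbed inputs. Stochastic gradients then have no global guarantee, and empirical risk minimization (ERM) can overfit. Can such requirements be learned? If so, are constraints still free?

In this work, we answer both questions. Constraints preserve learnability (Theorem 1), but they have a price that can be computed up to constants (Theorems 2 and 3):

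| Losses | Unconstrained | One constraint |
|---|---|---|
| Convex, Lipschitz, Hilbert ball (known) | $\epsilon^{-2}$ | $\epsilon^{-2}$ |
| $k$ quasiconvex pieces, Lipschitz, Hilbert ball | $\epsilon^{-3}\log(2k)$ | $\epsilon^{-4}\log(2k)$ |
| $k$ quasiconvex pieces, $\mathbb R^d$ | $d\,\epsilon^{-2}\log(2k)$ | $d\,\epsilon^{-2}\log(2k/\epsilon)$ |

The exponents 3 and 4 already occur for clipped convex losses. A single two-stage learner attains all four new rates.

## 2 Related work

Generalization bounds for constrained learning usually rest on uniform convergence, including those for non-convex losses [4] and for pointwise constraints [5]. Uniform convergence and ERM can fail in stochastic convex optimization [2, 6, 7, 8], where other learners succeed by exploiting convexity. The stochastic quasiconvex method of [9] assumes a form of quasiconvexity of minibatch averages. Here, only individual losses have structure. Robust learning of VC and fat-shattering classes goes beyond uniform convergence [10, 11], recently at optimal VC rates [12, 13], but it concerns a single robust loss.

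For chance constraints in $\mathbb R^d$, the scenario approach with discarding [14, 15] gives $O(d\epsilon^{-2}\log(1/\epsilon))$ samples at a fixed violation level. The combinatorial factor behind this logarithm is avoided in [16] by a removal scheme that need not be optimal. We show that the logarithm is unnecessary for one chance constraint and necessary for two. Deterministic outputs are also known to be costly in multi-distribution learning, in the number of distributions [17] and in computation [18]. Our separation concerns the accuracy and needs only one constraint.

Several of our tools have precedents. Dominating lists are a one-sided version of the non-uniform covers of [19]. We build them from the relaxation method [20] with enumerated advice as in [21], from Helly's theorem as in [14], and from the minimax compression scheme of [22] as used in [10, 11]. Those ideas alone give the worst-case constrained upper bounds, up to logarithms. The new steps are the localization argument that yields the faster rates (Lemma 1 and Theorem 4) and the matching lower bounds. The latter borrow random subsets of a code from [6], where they defeat ERM, and make them defeat every learner.

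## 3 Non-Convex Constrained Learning

Let $\mathfrak D$ be an unknown distribution, $\mathcal H$ a convex hypothesis class, and $\ell_0,\dots,\ell_m$ losses with values in $[0,1]$. Write $L_i(\phi)=\mathbb E_{z\sim\mathfrak D}[\ell_i(\phi,z)]$. For thresholds $c_i\in[0,1]$, consider

$$
P^\star=\inf_{\phi\in\mathcal H}\ L_0(\phi)\quad\text{subject to}\quad L_i(\phi)\le c_i,\quad i=1,\dots,m. \tag{P-CSL}
$$

If each loss has its own distribution, $z$ collects one draw from each. We assume that (P-CSL) is feasible and, as is customary, that all maps are measurable. The letters $C,c$ denote positive absolute constants.

Recall that a function is quasiconvex if its sublevel sets are convex. The losses have **order $k$** if

$$
\ell_i(\phi,z)=\min_{a\le k}f_{i,a}(\phi,z)
$$

for *pieces* $f_{i,a}(\cdot,z)$ that are quasiconvex on $\mathcal H$. Every 1-Lipschitz loss is the infimum over $u$ of the convex functions $\ell(u,z)+\|\phi-u\|$, so the order measures how non-convex a loss is. Even for $k=1$, the risks $L_i$ need not be quasiconvex.

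**Robust and fair learning.** The robust margin $\inf_{x'\in U(x)}y\phi(x')$ is concave in $\phi$ for any perturbation set $U(x)$. Its ramp loss therefore has order 1. So does any increasing function of the counterfactual sensitivity $\sup_{x'\in U(x)}|\phi(x)-\phi(x')|$. A requirement that can be met in any of $k$ such ways has order $k$.

**Chance and pointwise constraints.** For convex sets $C(z)$, the loss $\mathbb I[\phi\notin C(z)]$ has order 1. A pointwise constraint $\ell(\phi,z)\le b$ a.e. is an average constraint with threshold zero on $\mathbb I[\ell>b]$ or on $(\ell-b)_+$. Both transformations preserve the order, and the second preserves Lipschitz continuity.

We study three settings, each with losses of order $k$.

**Assumption 1.** $\mathcal H$ is a convex class of functions $\mathcal X\to[0,1]$, and the pieces are 1-Lipschitz in the supremum norm.

**Assumption 2.** $\mathcal H$ is a closed convex subset of the unit ball of a Hilbert space, and the pieces are 1-Lipschitz.

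**Assumption 3.** $\mathcal H\subset\mathbb R^d$ is compact and convex, and the pieces are lower semicontinuous.

## 4 The Price of a Constraint

### 4.1 From PAC to PACC without Uniform Convergence

Set $c_0=P^\star$ and define the error

$$
V(\phi)=\max_{0\le i\le m}\big(L_i(\phi)-c_i\big)\ \ge 0 .
$$

**Definition 1 (PACC learnability [1]).** A problem is PACC learnable if, for all $\epsilon,\delta\in(0,1)$, some learner uses a number of samples independent of $\mathfrak D$ and returns $\phi\in\mathcal H$ with $V(\phi)\le\epsilon$ with probability at least $1-\delta$.

The learner knows $\mathcal H$, the pieces, and $c_1,\dots,c_m$. It may toss coins, but it returns a single hypothesis.

**Theorem 1.** *A convex class $\mathcal H$ of $[0,1]$-valued functions is agnostically PAC learnable for the absolute loss if and only if every problem over $\mathcal H$ satisfying Assumption 1, with any finite $k$ and $m$, is PACC learnable.*

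*Proof.* See Appendix C. ∎

### 4.2 PACC Learning is Harder than PAC Learning

The number of samples depends on how sharply the requirements trade against one another.

**Definition 2 (Trade-off ratio).** (P-CSL) has ratio at most $\kappa$ if

$$
c_i-L_i(\phi)\le\kappa V(\phi)\qquad\text{for all }\phi\in\mathcal H,\ 0\le i\le m .
$$

The value $\kappa=\infty$ imposes no condition.

This is a variant of proper efficiency [23]. Unconstrained problems have ratio $0$. If $m=1$ and there is no duality gap, with optimal multiplier $\mu>0$, then $L_0-c_0+\mu(L_1-c_1)\ge0$. The ratio is then at most $\max\{\mu,1/\mu\}$.

Let $N(\epsilon,\delta,\kappa)$ be the least number of samples with which Definition 1 can be met for all distributions of ratio at most $\kappa$. Put

$$
K=\min\{1+\kappa,\ 1/\epsilon\}.
$$

In the rest of this section, $\epsilon\le2^{-12}$ and $\delta\le1/8$.

**Theorem 2.** *Under Assumption 2,*

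$$
N(\epsilon,\delta,\kappa)\le C\left(\frac{K\log(2k(m+1))}{\epsilon^3}+\frac{\log(1/\delta)}{\epsilon^2}\right).
$$

*Conversely, for all $k,m\ge1$ and $\kappa\in[0,\infty]$, some problem on a Euclidean unit ball satisfies Assumption 2 and has*

$$
N(\epsilon,\delta,\kappa)\ge c\left(\frac{K\log(2k)}{\epsilon^3}+\frac{\log(1/\delta)}{\epsilon^2}\right).
$$

*Both bounds hold for $m=0$ with $K=1$.*

**Theorem 3.** *Under Assumption 3,*

$$
N(\epsilon,\delta,\kappa)\le C\,\frac{d\log(2k(m+1)K)+\log(1/\delta)}{\epsilon^2}.
$$

*Conversely, for all $d\ge2$, $k,m\ge1$, and $\kappa\in[0,\infty]$, some problem satisfies Assumption 3 and has*

$$
N(\epsilon,\delta,\kappa)\ge c\,\frac{d\log(2kK)+\log(1/\delta)}{\epsilon^2}.
$$

*Both bounds hold for $m=0$ with $K=1$.*

*Proofs.* See Appendix C. ∎

For each fixed $m$, the bounds match in all other parameters. The table in Section 1 shows the cases $K=1$ and $K=1/\epsilon$. The hard instances have no duality gap, and the learner may be told both $P^\star$ and the distribution of the constraint. The constraint makes them hard by excluding the hypotheses that would otherwise be safe choices.

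A *chance-constrained program* minimizes a known linear cost over a compact convex $\mathcal H\subset\mathbb R^d$, subject to $\Pr[\phi\notin C_i(z)]\le\alpha_i$ for $i=1,\dots,m$. The sets $C_i(z)$ are closed and convex. An $\epsilon$-solution has at most the optimal cost and violation probabilities at most $\alpha_i+\epsilon$.

**Corollary 1.** *For $d\ge2$, the worst-case sample complexity of finding an $\epsilon$-solution is $\Theta\big((d+\log(1/\delta))/\epsilon^2\big)$ for $m=1$. For each fixed $m\ge2$, it is $\Theta\big((d\log(1/\epsilon)+\log(1/\delta))/\epsilon^2\big)$.*

The extra factor in Theorem 2 disappears if we accept randomized predictors, as in [24].

**Corollary 2.** *Under Assumption 2, a distribution over $\mathcal H$ whose mean risks are at most $c_i+\epsilon$, $i=0,\dots,m$, can be learned with probability $1-\delta$ from*

$$
C\left(\frac{\log(2k)}{\epsilon^3}+\frac{(m+1)\log(1/\epsilon)+\log(1/\delta)}{\epsilon^2}\right)
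$$

*samples, whatever the ratio.*

*Proofs.* See Appendix D. ∎

## 5 A Minimax PACC Learning Algorithm

### 5.1 Dominating Lists

The loss classes above need not have finite covers. A learner, however, only needs a hypothesis that is *not much worse* than the target.

**Definition 3.** A hypothesis $\psi$ *$r$-dominates* $\phi$ if

$$
\Delta(\psi,\phi):=\mathbb E\Big[\max_i\big(\ell_i(\psi,z)-\ell_i(\phi,z)\big)_+\Big]\le r .
$$

Let $\mathcal E\ge1$ be non-increasing. A *list generator with entropy $\mathcal E$* takes $r\in(0,1]$ and $\delta\in(0,1/2]$, draws $n(r,\delta)$ samples, and returns a non-empty list $G(r,\delta)\subset\mathcal H$ such that

1. $\log|G(r,\delta)|\le\mathcal E(r)+\log(1/\delta)$, and
2. for every $\mathfrak D$ and every fixed $\phi\in\mathcal H$, some member of the list $r$-dominates $\phi$ with probability at least $1-\delta$.

**Proposition 1.** *List generators exist in the following cases.*

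*(a) Under Assumption 2, with $\mathcal E(r)=Cr^{-2}\log(2k(m+1))$ and $n(r,\delta)\le Cr^{-2}\log(1/\delta)$.*

*(b) Under Assumption 3, with $\mathcal E(r)=Cd\log(2k(m+1)/r)$ and $n(r,\delta)\le Cr^{-1}\big(d\log(2(m+1)/r)+\log(1/\delta)\big)$. The dominating member can be taken lexicographically no larger than $\phi$.*

*(c) Under Assumption 1, with some finite $\mathcal E$, if $\mathcal H$ is agnostically PAC learnable for the absolute loss.*

*Proof.* See Appendix A. ∎

Domination is one-sided, so it does not by itself allow chaining. But a nearly optimal hypothesis cannot be improved by much, and so anything that dominates it must also be close to it.

**Lemma 1.** *If the ratio is at most $\kappa<\infty$ and $\psi$ $r$-dominates $\phi$, then for every $i$,*

$$
\mathbb E\,|\ell_i(\psi,z)-\ell_i(\phi,z)|\le(2+\kappa)\big(V(\phi)+r\big).
$$

*Proof.* Domination gives $V(\psi)\le V(\phi)+r$. By Definition 2,

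$$
L_i(\phi)-L_i(\psi)\le V(\phi)+\kappa V(\psi)\le V(\phi)+\kappa\big(V(\phi)+r\big).
$$

Now take expectations in $|x|=2x_+-x$ with $x=\ell_i(\psi,z)-\ell_i(\phi,z)$. ∎

### 5.2 A Two-Stage PACC Learner

> **Algorithm 1**
>
> 1. Generate the list $\mathcal L=G(\epsilon,\delta)$.
> 2. Draw $N$ fresh samples and form the empirical risks $\hat L_i$.
> 3. Return a minimizer $\hat\phi$ of $\hat L_0$ among the $\phi\in\mathcal L$ with $\hat L_i(\phi)\le c_i+3\epsilon$ for $i=1,\dots,m$. If there is none, return any member of $\mathcal L$.

**Theorem 4.** *Let $\epsilon,\delta\le1/2$. Suppose that the ratio is at most $\kappa$ and that the generator has entropy $\mathcal E$. Let $r_j=2^{-j}/K$, let $J$ be the least integer with $r_J<\epsilon$, and set*

$$
\Gamma=\Big(\sum_{j=0}^J\sqrt{2^{-j}\mathcal E(r_j)}\Big)^2 .
$$

*If $N\ge C\epsilon^{-2}\big(\Gamma+\log((m+1)/\delta)\big)$, then $V(\hat\phi)\le8\epsilon$ with probability at least $1-4\delta$.*

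*Proof.* See Appendix B. ∎

Theorem 4 uses no convexity and applies to any problem with a list generator. The ratio affects how many samples suffice, but the steps of the algorithm do not depend on it.

## 6 Conclusion

We showed that non-convex requirements of finite order preserve learnability, and we found their minimax cost in Hilbert spaces and in $\mathbb R^d$. In these settings, constrained learning is strictly harder than unconstrained learning. Three limitations remain. The lists have exponential size, so Algorithm 1 is not computationally efficient. The bounds are matched only for fixed $m$. Finally, the hypothesis class must be convex.

## Broader Impact

Data budgets are often planned from the complexity of an unconstrained task. Our results show that such a budget can be polynomially too small once a requirement must be met by a single model.

## Appendix A. Proof of Proposition 1

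In parts (a) and (c), it suffices to succeed with probability $1/2$. We can then take the union of $\lceil\log_2(1/\delta)\rceil\le1/\delta$ independent lists.

### A.1 Hilbert spaces

Let $\eta=r/4$ and $T=\lceil4/\eta^2\rceil$. Fix $w_1\in\mathcal H$ and draw $z_1,\dots,z_T$.

An *advice string* is a sequence $(i_t,a_t,n_t)_{t\le T}$, where $(i_t,a_t)$ names a piece and the $n_t$ are non-negative integers with $\sum_tn_t\le T$. Given such a string, let $w_{t+1}$ be the projection of $w_t$ onto the closed convex set

$$
\{u\in\mathcal H:\ f_{i_t,a_t}(u,z_t)\le f_{i_t,a_t}(w_t,z_t)-n_t\eta\}. \tag{1}
$$

If this set is empty, put $w_{t+1}=w_t$. The list contains $w_1,\dots,w_T$ for every string. Its size is at most

$$
T\binom{2T}{T}\big(k(m+1)\big)^T\le\big(8k(m+1)\big)^T .
$$

Fix $\phi\in\mathcal H$. We construct a string for it recursively. Let

$$
e_t=\max_i\big(\ell_i(w_t,z_t)-\ell_i(\phi,z_t)\big)_+ ,
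$$

and let $i_t$ attain the maximum. Choose $a_t$ with $f_{i_t,a_t}(\phi,z_t)=\ell_{i_t}(\phi,z_t)$, and set $n_t=\lfloor e_t/\eta\rfloor$.

If $n_t=0$, then $w_{t+1}=w_t$. Otherwise, (1) contains $\phi$, because

$$
f_{i_t,a_t}(w_t,z_t)-f_{i_t,a_t}(\phi,z_t)\ge e_t\ge n_t\eta .
$$

The Lipschitz condition gives $\|w_{t+1}-w_t\|\ge n_t\eta$. By the projection inequality, in both cases

$$
\|w_{t+1}-\phi\|^2\le\|w_t-\phi\|^2-n_t^2\eta^2 .
$$

Since $\|w_1-\phi\|\le2$, we get $\sum_tn_t\le\sum_tn_t^2\le T$. The string is therefore admissible, and $\sum_te_t\le\eta\sum_t(n_t+1)\le2\eta T$.

Along this string, $w_t$ depends only on $z_1,\dots,z_{t-1}$, so $\mathbb Ee_t=\mathbb E\Delta(w_t,\phi)$. Hence $\mathbb E\min_t\Delta(w_t,\phi)\le2\eta$. By Markov's inequality, this minimum is at most $r$ with probability at least $1/2$. ∎

### A.2 Finite dimensions

For $\eta>0$, call $\{u\in\mathcal H:f_{i,a}(u,z)\le q\}$ a *cell* of $z$ when $q\in\{\eta,2\eta,\dots,\lceil1/\eta\rceil\eta\}$. Given a target $\phi$, let $S_i(z)$ be the cell that uses a piece attaining $\ell_i(\phi,z)$ and the least level $q\ge\ell_i(\phi,z)$. Then $S(z)=\bigcap_iS_i(z)$ is convex, contains $\phi$, and satisfies

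$$
u\in S(z)\ \Longrightarrow\ \ell_i(u,z)\le\ell_i(\phi,z)+\eta\quad\text{for all }i. \tag{2}
$$

Take $\eta=r/2$ and draw

$$
n=\Big\lceil Cr^{-1}\big(d\log(2(m+1)/r)+\log(1/\delta)\big)\Big\rceil
$$

samples. List the lexicographic minimum of $\mathcal H$ and of every non-empty intersection of at most $d$ of their cells. These minima exist by compactness. Using $d\log(1+x/d)\le x$, the logarithm of the list size is at most

$$
d\log\frac{en(m+1)k\lceil1/\eta\rceil}{d}\le Cd\log\frac{2k(m+1)}r+\log\frac1\delta .
$$

Let $\psi$ be the lexicographic minimum of $\bigcap_tS(z_t)$, so that $\psi\le_{\rm lex}\phi$. The convex set $\{u\in\mathcal H:u<_{\rm lex}\psi\}$ and the cells $S_i(z_t)$ have no common point. By Helly's theorem, at most $d+1$ of these sets already have none. The first set must be among them, since all the cells contain $\psi$. Thus $\psi$ is determined by at most $d$ of the cells $S_i(z_t)$, and it belongs to the list.

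There are at most $(en(m+1)/d)^d$ choices of at most $d$ index pairs $(i,t)$. Each choice determines a point that is independent of at least $n-d$ samples. Since $\psi\in S(z_t)$ for every $t$, a union bound gives

$$
\Pr\Big[\Pr_z[\psi\notin S(z)]>\eta\Big]\le\Big(\frac{en(m+1)}d\Big)^d(1-\eta)^{n-d}\le\delta .
$$

Outside this event, (2) yields $\Delta(\psi,\phi)\le2\eta=r$. ∎

### A.3 Learnable convex classes

We use three known facts. Agnostic learnability for the absolute loss implies finite fat-shattering dimension at every scale [25]. This property passes to the dual class [26]. It also implies that worst-case Rademacher averages vanish, by the covering bounds of [27].

Set $\eta=r/6$. By these facts, there is an integer $\nu$ such that, for independent uniform signs $\xi_j$, all $x_j\in\mathcal X$, and all $u_j\in\mathcal H$,

$$
\mathbb E\sup_{u\in\mathcal H}\Big|\frac1\nu\sum_{j=1}^\nu\xi_ju(x_j)\Big|\le\eta,
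\qquad
\mathbb E\Big\|\frac1\nu\sum_{j=1}^\nu\xi_ju_j\Big\|_\infty\le\eta. \tag{3}
$$

A *labelled sample* is a sample together with one of its cells for each loss. Fix a rule that assigns to each $\nu$-tuple of labelled samples a point common to all their cells, whenever one exists. Draw $n$ samples, where $n^{\nu^2}(1-\eta)^{n-\nu^2}\le1/2$. List all averages of $\nu$ assigned points, over all tuples and labels. The size of this list is bounded in terms of $n,\nu,k,m,\eta$.

Fix $\phi$ and label each $z_t$ by the cells $S_i(z_t)$. For $B\in[n]^\nu$, let $\psi_B$ be the assigned point. Consider the affine functions

$$
A(u)=g(u)-\sup_{S(z_t)}g,
$$

where $t\le n$ and $g$ is a linear functional of norm at most one. By Hahn–Banach, their supremum at $u$ is $\max_t\operatorname{dist}(u,S(z_t))$.

Let $\bar A$ be any finite mixture of these functions. Draw $A_1,\dots,A_\nu$ from the mixture, with linear parts $g_j$, and let $B$ be their tuple of sample indices. Then $A_j(\psi_B)\le0$ for every $j$. Symmetrization gives

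$$
\mathbb E\,\bar A(\psi_B)\le2\,\mathbb E\max_{B'}\frac1\nu\sum_j\xi_jg_j(\psi_{B'})\le2\eta .
$$

For the last step, note that on the finite-dimensional span of the $\psi_{B'}$, each $g_j$ is a limit of convex combinations of signed point evaluations. Convexity then reduces the bound to the first inequality in (3).

By the minimax theorem, some mixture of the $\psi_B$ is within $2\eta$ of every $S(z_t)$. Sample $\nu$ points from this mixture. By symmetrization and the second inequality in (3), some outcome has its average within $2\eta$ of the mixture's mean.

Hence some listed $\psi$, determined by $\nu^2$ sample indices, is within $4\eta$ of every $S(z_t)$. The union bound of Section A.2 shows that $\Pr_z[\operatorname{dist}(\psi,S(z))>4\eta]\le\eta$ with probability at least $1/2$. In that case, (2) and the Lipschitz condition give $\Delta(\psi,\phi)\le6\eta=r$.

Finally, $\mathcal E$ can be made non-increasing by rounding $r$ down to a power of two and taking running maxima. ∎

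## Appendix B. Proof of Theorem 4

Since $r_0\ge\epsilon$, we have $J\ge1$ and $r_J\ge\epsilon/2$. Write $t=\log(1/\delta)$ and $V=V(\hat\phi)$.

**Empirical feasibility.** Fix a feasible hypothesis with objective at most $P^\star+\epsilon$. With probability $1-\delta$, some $\phi^\circ\in\mathcal L$ $\epsilon$-dominates it, so that $V(\phi^\circ)\le2\epsilon$. By Hoeffding's inequality, $\hat L_i(\phi^\circ)\le c_i+3\epsilon$ for all $i\ge0$, except with further probability $\delta$. Step 3 then ensures

$$
\hat L_i(\hat\phi)\le c_i+3\epsilon,\qquad i=0,\dots,m. \tag{4}
$$

**A chain of dominating hypotheses.** For the analysis only, generate lists $G_j=G(r_j,\delta2^{-j-1})$ for $0\le j<J$, independently of the algorithm's data. They are independent of $\hat\phi$. So with probability $1-\delta$, every $G_j$ contains some $\psi_j$ that $r_j$-dominates $\hat\phi$. Put $G_J=\mathcal L$ and $\psi_J=\hat\phi$. For all $j\le J$,

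$$
\log|G_j|\le\mathcal E(r_j)+t+j+1
$$

and

$$
\mathbb E_z|\ell_i(\psi_j,z)-\ell_i(\hat\phi,z)|\le2K(V+r_j). \tag{5}
$$

If $K=1+\kappa$, then (5) follows from Lemma 1. If $K=1/\epsilon$, its right-hand side is at least one.

Fix $i$. Write $\ell_i(\hat\phi,\cdot)=\sum_{j=0}^Jg_j$, where $g_0=\ell_i(\psi_0,\cdot)$ and $g_j=\ell_i(\psi_j,\cdot)-\ell_i(\psi_{j-1},\cdot)$. Since $|g_j|\le1$ and $r_j\ge\epsilon/2$, (5) implies

$$
\mathbb E_zg_j^2\le6K(V+r_j)\le6\cdot2^{-j}(1+2V/\epsilon). \tag{6}
$$

For $j=0$, this holds because $Kr_0=1$.

**Concentration.** For a fixed $g$ with $|g|\le1$, Bernstein's inequality states that

$$
\mathbb Eg-\hat{\mathbb E}g\le\sqrt{2u\,\mathbb Eg^2/N}+u/N
$$

with probability at least $1-e^{-u}$. Condition on all the lists. Apply the inequality to every possible increment at level $j$, for every $i$, with

$$
u_j=2\mathcal E(r_j)+3t+3(j+1)+\log(m+1).
$$

The total failure probability is at most $\delta\sum_je^{-j-1}\le\delta$.

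Let $U=\big(\sum_j\sqrt{2^{-j}u_j}\big)^2$. Then $U\le C(\Gamma+t+\log(m+1))$ and $\sum_ju_j\le2^JU\le2U/\epsilon$. Summing along the chain and using (6), we obtain for $N\ge48U/\epsilon^2$ that

$$
\begin{aligned}
L_i(\hat\phi)-\hat L_i(\hat\phi)
&\le\sqrt{\frac{12(1+2V/\epsilon)U}N}+\frac{2U}{\epsilon N}\\
&\le\frac\epsilon2\sqrt{1+2V/\epsilon}+\frac\epsilon{24}
\ \le\ \epsilon+\frac V2 .
\end{aligned}
$$

Together with (4), this gives $V\le4\epsilon+V/2$, that is, $V\le8\epsilon$. ∎

## Appendix C. Proof of Theorems 1–3

### C.1 The upper bounds

Proposition 1(c) and Theorem 4 with $\kappa=\infty$ prove the forward implication of Theorem 1. For the converse, take $m=0$ and the absolute loss, which is convex and 1-Lipschitz.

Under Assumption 2, put $b=\log(2k(m+1))$. Since $2^J\le2/(K\epsilon)$,

$$
\Gamma\le CbK^2\Big(\sum_{j\le J}2^{j/2}\Big)^2\le\frac{CbK}\epsilon .
$$

Under Assumption 3,

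$$
\Gamma\le Cd\Big(\sum_{j\ge0}2^{-j/2}\sqrt{\log(2k(m+1)K)+j}\Big)^2\le Cd\log(2k(m+1)K).
$$

In both cases, the cost $n(\epsilon,\delta)$ of the list is within the claimed bound. Finally, replace $(\epsilon,\delta)$ by $(\epsilon/8,\delta/4)$. This changes $K$ by a factor of at most 8. ∎

### C.2 A reduction from identifying a codeword

**Lemma 2.** *Let $\mathcal V\subset\mathcal H_0\subset\mathcal H$ with $16\le|\mathcal V|<\infty$. Let $\pi:\mathcal H\to\mathcal V$, $\rho,\sigma>0$, and $p\in(0,1]$. Suppose the following.*

*(i) The objective has a set $S\subset\mathcal V$ as its datum, and $\ell_0(\cdot,\emptyset)\equiv\rho$. Moreover, $\ell_0(v,S)=\rho\,\mathbb I[v\notin S]$ for $v\in\mathcal V$, and $\ell_0(\phi,S)\ge\ell_0(\pi(\phi),S)$ for $\phi\in\mathcal H_0$.*

*(ii) The constraint has an independent datum with a fixed law. Its slack $s=L_1-c_1$ is non-negative, vanishes on $\mathcal V$, and is at least $\sigma$ outside $\mathcal H_0$.*

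*(iii) $\sigma>\epsilon$ and $\rho p\ge16\epsilon$.*

*Then there is a family of distributions with a common optimal value, no duality gap, and ratio at most $\mu=\rho p/(2\sigma)$, on which every learner that succeeds with probability $1/2$ needs*

$$
N\ge\frac{\rho^2p\log|\mathcal V|}{256\,\epsilon^2}.
$$

*If $\mu\le1$, the same bound holds for the unconstrained problem whose loss is $\ell_0$ or $\ell_1$ according to a fair coin. Its optimal value is also constant over the family.*

*Proof.* Let $\beta=4\epsilon/(\rho p)\le1/4$. For $v\in\mathcal V$, define $\mathfrak D_v$ as follows. With probability $1-p$, set $S=\emptyset$. Otherwise, include the codewords in $S$ independently, $v$ with probability $1/2+\beta$ and each other one with probability $1/2$. Then

$$
L_0(v)=\rho-\rho p/2-4\epsilon,\qquad L_0(v')=L_0(v)+4\epsilon\quad\text{for }v'\in\mathcal V\setminus\{v\}.
$$

Every feasible hypothesis lies in $\mathcal H_0$, so $P^\star=L_0(v)$.

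Outside $\mathcal H_0$, we have $L_0+\mu s\ge\rho(1-p)+\rho p/2=P^\star+4\epsilon$. Combining this with (i) gives, for all $\phi\in\mathcal H$,

$$
L_0(\phi)+\mu s(\phi)\ge P^\star+4\epsilon\,\mathbb I[\pi(\phi)\ne v]. \tag{7}
$$

So there is no duality gap. Since $s\ge0$, the ratio is at most $\mu$.

If $V(\phi)\le\epsilon$, then $\phi\in\mathcal H_0$ by (iii). Therefore $L_0(\pi(\phi))\le P^\star+\epsilon$, which forces $\pi(\phi)=v$. If $\mu\le1$, then (7) shows that $v$ minimizes $(L_0+L_1)/2$ and that every $\epsilon$-minimizer has $\pi(\phi)=v$. In either problem, a successful learner identifies $v$.

Let $\bar{\mathfrak D}$ be the distribution with $\beta=0$. By convexity of the relative entropy, $\mathrm{KL}(\mathfrak D_v\|\bar{\mathfrak D})\le4p\beta^2$. Fano's inequality now gives

$$
4Np\beta^2\ge\tfrac12\log|\mathcal V|-\log2\ge\tfrac14\log|\mathcal V| .\qquad∎
$$

In both applications, $\mathcal V$ is a largest code of length $D$ and Hamming distance at least $D/4$ over an alphabet of size $Q\ge2$. The repetition code gives $|\mathcal V|\ge Q$. The Gilbert–Varshamov bound gives

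$$
|\mathcal V|\ge\frac{Q^D}{2^{0.82D}(Q-1)^{D/4}}\ge Q^{D/6}. \tag{8}
$$

It suffices to treat $m=1$ and $\kappa\ge1$. Taking $\kappa=1$ then gives the unconstrained bound, by the last part of Lemma 2. Adding constraints with $\ell_i\equiv c_i=0$ leaves the ratio unchanged, which covers larger $m$ as well as $\kappa<1$.

The term $\log(1/\delta)/\epsilon^2$ is the classical cost of testing a coin's bias. It arises for the loss $(1-y\phi_1)/2$ on the unit ball, with $y\in\{\pm1\}$ of mean $\pm4\epsilon$. The harder of this problem and the one constructed below gives each stated bound.

### C.3 The lower bound in Hilbert space

Let $D=\lfloor(512\epsilon)^{-2}\rfloor\ge64$ and $\tau=D^{-1/2}\ge512\epsilon$. Let $\mathcal H$ be the unit ball of $(\mathbb R^k)^D$, and write $\phi_b$ for the $b$-th block of $\phi$. The alphabet is $\{\pm\tau\}$ if $k=1$, and $\{\tau e_1,\dots,\tau e_k\}$ otherwise. Codewords are unit vectors at squared distance at least $1/2$ from one another.

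**The objective.** Set $\rho=1/32$ and

$$
\ell_0(\phi,S)=\min\{\rho,\ \operatorname{dist}(\phi,\operatorname{conv}S)\},
$$

where the distance to the empty set is infinite. This loss is quasiconvex and 1-Lipschitz. Let $\mathcal H_0=\{\phi\in\mathcal H:\|\phi\|\ge31/32\}$, and let $\pi(\phi)$ be a codeword maximizing $\langle v,\phi\rangle$.

Fix $\phi\in\mathcal H_0$ and put $u=\phi/\|\phi\|$. At most one codeword has $\langle v,u\rangle>15/16$. Indeed, two such codewords would each be at distance less than $1/\sqrt8$ from $u$, and hence too close to each other. So if $\pi(\phi)\notin S$, every $x\in\operatorname{conv}S$ satisfies

$$
\|\phi-x\|\ge\langle\phi-x,u\rangle\ge\tfrac{31}{32}-\tfrac{15}{16}=\rho .
$$

This proves (i).

**The constraint.** Let $h(x)=\min\{\tau,(\tau-x)_+\}$ be a clipped hinge. Draw a uniform block $b$ and a uniform sign $y$.

- For $k=1$, set $\ell_1=h(y\phi_b)$.
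- For $k\ge2$, set $\ell_1=\min_ah(\phi_{b,a})$ if $y=1$, and $\ell_1=\tau$ if $y=-1$.

This loss has order $k$, with 1-Lipschitz pieces. Take $c_1=\tau/2$. The slack vanishes on $\mathcal V$, and Cauchy–Schwarz gives

$$
s(\phi)\ge\frac12\Big(\tau-\frac1D\sum_b\|\phi_b\|\Big)\ge\frac\tau2\big(1-\|\phi\|\big).
$$

So (ii) holds with $\sigma=\tau/64$.

Choose $p=\min\{1,\kappa\tau\}\ge\tau$. Then (iii) holds, $\mu=p/\tau\le\kappa$, and $p\ge K\epsilon$. Lemma 2 and (8) yield

$$
N\ge\frac{c\,pD\log(2k)}{\epsilon^2}\ge\frac{c\,K\log(2k)}{\epsilon^3}.\qquad∎
$$

### C.4 The lower bound in finite dimensions

Let $D=\lfloor d/2\rfloor$, and let $\mathcal H\subset\mathbb R^d$ be a product of $D$ closed unit discs. Put $M=\lfloor\min\{\kappa,1/(128\epsilon)\}\rfloor\ge1$. The alphabet $\Omega$ consists of $Q=16Mk$ points on the unit circle, split into $16M$ groups of size $k$. Let $\mathcal H_0$ contain the hypotheses with fewer than $D/4$ blocks outside $\Omega$.

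**The objective.** Set $\rho=1$ and $\ell_0(\phi,S)=\mathbb I[\phi\notin\operatorname{conv}S]$. Let $\pi$ fix each codeword and be arbitrary elsewhere.

Suppose that $\phi\in\mathcal H_0$ is a convex combination of codewords in $S$. Points of $\Omega$ are extreme in the disc. So every codeword with positive weight agrees with $\phi$ on all blocks where $\phi_b\in\Omega$. Any two of these codewords differ in fewer than $D/4$ blocks and therefore coincide. Thus $\phi\in S$, which proves (i).

**The constraint.** Draw a uniform block $b$ and a uniform group. Let $\ell_1$ be the indicator that $\phi_b$ is not in that group. This is a minimum of $k$ lower semicontinuous quasiconvex functions.

Take $c_1=1-1/(16M)$. The slack is then the fraction of blocks outside $\Omega$, divided by $16M$. So (ii) holds with $\sigma=1/(64M)\ge2\epsilon$.

Choose $p=1/32$. Then (iii) holds and $\mu=M\le\kappa$. Since $M\ge K/256$, we have $2kK\le Q^3$. Lemma 2 and (8) yield

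$$
N\ge\frac{c\,D\log Q}{\epsilon^2}\ge\frac{c\,d\log(2kK)}{\epsilon^2}.\qquad∎
$$

## Appendix D. Proof of Corollaries 1 and 2

### D.1 Chance-constrained programs

**Upper bounds.** Choose coordinates in which the cost is a non-negative multiple of the first coordinate. Let $\ell_i=\mathbb I[\phi\notin C_i(z)]$ for $i=1,\dots,m$. The feasible set is compact by Fatou's lemma. Let $\phi^\star$ be its lexicographic minimum, which has optimal cost.

Generate the list of Proposition 1(b). Return its lexicographically smallest member $\hat\phi$ with $\hat L_i\le\alpha_i+3\epsilon$ for all $i$, measured on fresh samples. With probability $1-2\delta$, a member that dominates $\phi^\star$ and is lexicographically no larger passes this test. Then $\hat\phi\le_{\rm lex}\phi^\star$, so its cost is at most the optimal cost.

For feasibility, we may assume $\hat\phi\ne\phi^\star$. Repeat Appendix B with $V=\max_i(L_i(\hat\phi)-\alpha_i)_+$. That proof uses the ratio only to obtain (5), which always holds with $K=1/\epsilon$. This gives the bound for $m\ge2$.

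For $m=1$, choose $\psi_j\le_{\rm lex}\hat\phi<_{\rm lex}\phi^\star$, as Proposition 1(b) allows. Each $\psi_j$ is then infeasible, so

$$
\mathbb E|\ell_1(\psi_j,z)-\ell_1(\hat\phi,z)|\le2r_j+L_1(\hat\phi)-L_1(\psi_j)\le2r_j+V .
$$

Thus (5) holds with $K=1$, and $\Gamma\le Cd$.

**Lower bounds.** For $k=1$, every loss in Section C.4 is the indicator of missing a closed convex set. The optimal values do not depend on $v$. Take zero cost, and turn the objective into a chance constraint whose level is its optimal value. The unconstrained instance gives the bound for $m=1$. The constrained instance with $\kappa=\infty$ gives the bound for $m\ge2$.

For the confidence term, let $C(z)$ be one of two singletons, with probabilities $1/2\pm2\epsilon$, and take $\alpha=1/2-2\epsilon$. An $\epsilon$-solution must identify the likelier singleton. ∎

### D.2 Randomized predictors

Let $\Lambda$ be an $\epsilon$-net, in the $\ell_1$ norm, of the probability vectors on $\{0,\dots,m\}$. We may take $|\Lambda|\le(3/\epsilon)^{m+1}$.

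For $\lambda\in\Lambda$, attach to each sample an independent index $I\sim\lambda$. The loss $\ell_I$ has order $k$ and risk $\sum_i\lambda_iL_i$. Apply Theorem 2 with no constraints and confidence $\delta/(2|\Lambda|)$, reusing the same samples for every $\lambda$. With probability $1-\delta/2$, we obtain hypotheses $\phi_\lambda$ with

$$
\sum_i\lambda_i\big(L_i(\phi_\lambda)-c_i\big)\le\epsilon\qquad\text{for all }\lambda\in\Lambda .
$$

By the net property and the minimax theorem, some distribution over the $\phi_\lambda$ has all its mean risks at most $c_i+2\epsilon$.

Estimate every $L_i(\phi_\lambda)$ to within $\epsilon$, using $C\epsilon^{-2}\log((m+1)|\Lambda|/\delta)$ fresh samples. Minimize the estimated objective over distributions whose estimated constraints are at most $c_i+3\epsilon$. The solution has mean risks at most $c_i+4\epsilon$ for all $i\ge0$. Rescaling $\epsilon$ completes the proof. ∎
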